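# How many causal effects fit a multiplicative structural mean model for instrumented difference-in-differences?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the instrumented difference-in-differences design, a causal risk ratio is estimated by solving a moment equation that is quadratic when the exposure is binary. We ask which root is the causal effect. Every root is the true effect in some data generating mechanism that satisfies all the causal assumptions and reproduces the observed data, provided only that it keeps risks below one. For a binary exposure, we give an exact observable criterion for two roots to exist, a sign condition that selects one of them, and an estimator that adapts to the local minimax rate. With $T$ time points and $K$ instrument values, a just-identified design can be compatible with as many as $\binom{T+K-2}{T-1}$ dose-response curves. Every count up to this bound occurs on an open set of data distributions, however strong the instrument. One further moment restriction gives uniqueness almost everywhere, but no number of restrictions guarantees it. Under a threshold model for an exposure with $L$ levels observed at two time points, uniqueness is guaranteed exactly when $K\ge 2L-1$.

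## 1 Introduction

When a treatment spreads faster in one group of patients than in another, the difference in uptake is informative about its effect, even if individual treatment decisions are confounded. The instrumented difference-in-differences design formalizes this idea (Ye et al., 2023; see also de Chaisemartin and D'Haultfœuille, 2018). The grouping variable may affect the outcome directly, as long as it does not affect the outcome trend. On the additive scale, the effect is a Wald ratio, which is identified whenever the exposure trends are not parallel.

Vo et al. (2022) carried the design over to counts and rare binary outcomes through multiplicative structural mean models, and Le et al. (2026) adapted these models to case-control sampling. Both define their estimators as solutions of a moment equation and appeal to $M$-estimation theory. For a binary exposure, Vo et al. note that the equation is quadratic. Neither paper discusses which root should be reported, or whether the data can decide.

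This question does not arise for a standard binary instrument and a binary exposure, where the equation is linear in the inverse risk ratio (Hernán and Robins, 2006). Multiple solutions have been observed for standard instruments with continuous exposures, particularly when the instrument is weak (Burgess et al., 2014). They also occur in production function models (Ackerberg et al., 2020), and Sentana (2024) develops inference for moment conditions with finitely many solutions. To our knowledge, the identified set of the multiplicative instrumented difference-in-differences model has not been determined. We make three contributions.

First, we show that the additional roots cannot be blamed on a poor choice of estimating equation. They belong to the sharp identified set, even with longitudinal data and no unmeasured effect modification.

Second, we solve the binary case. The ambiguity can be detected from two $2\times2$ tables of cases. It is removed by knowing the sign of the first stage among those who would have the outcome if unexposed. The effect is then estimable even when this first stage is zero, at rate $n^{-1/4}$.

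Third, we count the roots in general designs. We obtain the exact maximum in just-identified designs, and a sharp design size at which uniqueness is guaranteed under a threshold model for the exposure.

All proofs are given in the Supplementary Materials.

## 2 Multiplicative structural mean models and their roots

Consider time points $t=0,\dots,T-1$, an instrument $Z\in\{0,\dots,K-1\}$ and exposures $D_t\in\{0,\dots,L-1\}$, where $T,K,L\ge2$ and every value of $Z$ has positive probability. The outcome $Y_t$ is binary or a count with finite mean. We observe $O=(Z,D_0,Y_0,\dots,D_{T-1},Y_{T-1})$, with law $P$. Let $H_t$ be the part of $O$ that precedes $D_t$, and let $Y_t^d$ be the counterfactual outcome under $D_t=d$. Baseline covariates are deferred to Section 5.

**Assumption 1 (Consistency).** $Y_t=Y_t^{D_t}$ for all $t$.

**Assumption 2 (Sequential ignorability and no effect modification).** There are possibly unmeasured variables $\bar U_t=(U_0,\dots,U_t)$ and a vector $\beta=(\beta_0,\dots,\beta_{L-1})$ with $\beta_0=0$ such that, for all $t$ and $d$,

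$$Y_t^d\perp\!\!\!\perp D_t\mid \bar U_t,H_t,\qquad E(Y_t^d\mid \bar U_t,H_t)=e^{\beta_d}E(Y_t^0\mid \bar U_t,H_t).$$

**Assumption 3 (Multiplicative parallel trends).** The means $\mu(t,z)=E(Y_t^0\mid Z=z)$ are positive and satisfy $\mu(t,z)=\mu(0,z)e^{m_t}$ for unknown constants $m_t$.

A *causal model* is a joint law of the observed, unmeasured and counterfactual variables that satisfies these assumptions. The *identified set* of $P$ consists of the values of $\beta$ in all causal models that generate $P$.

For $T=K=L=2$, these assumptions imply the multiplicative models of Vo et al. (2022) both for the whole population and for the exposed, with no effect modification read on the multiplicative scale. Our negative results therefore apply to both models. As in the estimating equation of their Section 3.2, the time trend is an unknown constant that has to be eliminated.

Define the $T\times K$ *case tables*

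$$N_d(t,z)=E\{Y_t\,1(D_t=d)\mid Z=z\},$$

which we take to have positive entries throughout. Assumptions 1 and 2 give

$$N_d(t,z)=e^{\beta_d}\mu(t,z)\,p_d(t,z),\qquad p_d(t,z)=\frac{E\{Y_t^0\,1(D_t=d)\mid Z=z\}}{E(Y_t^0\mid Z=z)}. \tag{1}$$

For a binary outcome, $p_d(t,z)=P(D_t=d\mid Y_t^0=1,Z=z)$ is the exposure distribution among the *would-be cases*. Without confounding, it is the ordinary exposure distribution.

By (1), $\sum_d e^{-\beta_d}N_d=\mu$, and Assumption 3 says that this matrix has rank one. We thus call $b\in\mathbb R^L$ a *root* if $b_0=0$ and

$$\operatorname{rank}\Big(\sum_d e^{-b_d}N_d\Big)=1. \tag{2}$$

Multiplying entrywise by a positive matrix of rank one does not change the rank. Hence $b$ is a root if and only if

$$\operatorname{rank}\Big(\sum_d \kappa_d\,p_d\Big)=1,\qquad \kappa_d=e^{\beta_d-b_d}. \tag{3}$$

**Theorem 1 (Sharp identified set).** *For a count outcome, the identified set is the set of roots. For a binary outcome, it is the set of roots $b$ that satisfy*

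$$e^{b_{d'}-b_{D_t}}E(Y_t\mid D_t,H_t)\le1\quad\text{almost surely, for all } t,d'. \tag{4}$$

*If the outcome is binary, $P$ has full support and (4) is strict, the causal model with effect $b$ can be chosen so that $P(D_t=d\mid\bar U_t,H_t)>0$ for all $t$ and $d$.*

Condition (4) only prevents counterfactual risks from exceeding one, and it has little force when the outcome is rare. Otherwise, no feature of the longitudinal data distinguishes one root from another.

## 3 Two time points and a binary exposure

### 3.1 Identification

Let $T=K=L=2$, and write $\beta$ for $\beta_1$ and $p$ for $p_1$. With $\psi=e^{-b}$, condition (2) becomes the estimating equation of Vo et al. (2022),

$$Q(\psi)=\det(N_0+\psi N_1)=0.$$

Let

$$\delta=p(1,1)-p(0,1)-p(1,0)+p(0,0)$$

be the first stage among the would-be cases, and let $w=\mu(0,0)\mu(1,1)$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. If $p(t,z)$ is free of $t$ or free of $z$, every real number is a root. Otherwise:*

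*(i) There are at most two roots. There are exactly two if and only if $\delta\neq0$ and*

$$\det N_0\cdot\det N_1>0. \tag{5}$$

*(ii) When there are two roots, their sum is $\log(\det N_1/\det N_0)$.*

*(iii) $Q'(e^{-\beta})=we^{\beta}\delta$. Causal models corresponding to the two roots thus have opposite signs of $\delta$, and the restriction $\delta\ge0$ identifies $\beta$.*

To check (5), tabulate the exposed cases by time and instrument, and do the same for the unexposed cases. Condition (5) holds when the two odds ratios lie on the same side of one.

The condition fails when $p(0,1)-p(0,0)$ and $p(1,1)-p(1,0)$ have opposite signs. In all four simulation settings of Vo et al. (2022), $Z$ enters the exposure model with opposite signs at the two time points, which may explain why no ambiguity was reported there.

In contrast, (5) always holds for shifted logistic adoption curves. Suppose that $\operatorname{logit}p(t,z)=a_t+\xi_z$ with $a_0\ne a_1$ and $\xi_0\ne\xi_1$. Then the zeros of $Q$ correspond to

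$$\beta\qquad\text{and}\qquad \beta+a_0+a_1+\xi_0+\xi_1. \tag{6}$$

Part (iii) supplies the missing identifying assumption. It follows from a trend-scale version of the monotonicity condition of Imbens and Angrist (1994). Suppose that $D_t=d_t(Z,V)$ for a latent type $V$ independent of $Z$, and that $E(Y_t^0\mid V,Z=z)=\mu(t,z)\omega(V)$. Then $p(t,z)=E\{\omega(V)d_t(z,V)\}$. Consequently $\delta\geq0$ whenever

$$d_1(1,V)-d_0(1,V)\ge d_1(0,V)-d_0(0,V).$$

### 3.2 A numerical example

Let the observed risk be 2% among the unexposed and 4% among the exposed, whatever the history. Table 1 gives the exposure prevalences and two causal explanations of these data.

**Table 1.** Two causal models with the same observed law.

| | $Z=0,\ t=0$ | $Z=0,\ t=1$ | $Z=1,\ t=0$ | $Z=1,\ t=1$ |
|---|---|---|---|---|
| $P(D_t=1\mid Z)$ | 0.10 | 0.30 | 0.40 | 0.80 |
| Risk ratio 2: $\mu$ | 0.02 | 0.02 | 0.02 | 0.02 |
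| Risk ratio 2: $p$ | 0.10 | 0.30 | 0.40 | 0.80 |
| Risk ratio 1/3: $\mu$ | 0.03 | 0.05 | 0.06 | 0.10 |
| Risk ratio 1/3: $p$ | 0.40 | 0.72 | 0.80 | 0.96 |

In the first model there is no confounding, and treatment doubles the risk. In the second, treated patients would have had a 12% risk without treatment, and treatment cuts this to one third. The untreated risk then grows by the factor $5/3$ in both arms, so Assumption 3 holds.

The observed first stage is 20 percentage points, yet the direction of the effect is not identified. The two models have $\delta=0.20$ and $\delta=-0.16$, respectively.

### 3.3 Estimation

Assume that the outcome is binary and that $n$ independent copies of $O$ are observed. For a small constant $c>0$, let $\mathcal M_c$ be the class of causal models with

$$\delta\ge0,\qquad P(Z=z)\ge c,\qquad \mu(t,z)\ge c,\qquad e^{-\beta}\in[c,1/c].$$

Let $\hat Q$ be computed from the sample case tables, with zero entries for an empty arm. Define $\hat\beta=-\log\hat\psi$, where

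$$\hat\psi\in\arg\min_{\psi\in[c,1/c]}\ \big[\,|\hat Q(\psi)|+\max\{0,-\hat Q'(\psi)\}\,\big].$$

This estimator picks the zero at which $\hat Q$ is increasing, and it remains defined when $\hat Q$ has no real zero. With the convention $1/0=\infty$, put

$$\rho_n=\min\Big\{1,\ \frac1{n^{1/2}\delta},\ \frac1{n^{1/4}|\det p|^{1/2}}\Big\}.$$

**Theorem 3 (Local minimax rate).** *There is a constant $C$, depending only on $c$, such that the following hold for all $n$.*

*(i) $E|\hat\beta-\beta|\le C\rho_n$ in every model of $\mathcal M_c$.*

*(ii) Take a model in $\mathcal M_{2c}$ in which every value of $O$ has probability at least $c$ and $e^{|\beta|}E(Y_t\mid D_t,H_t)\le1-c$. There is a second model in $\mathcal M_c$, whose rate is at most $C\rho_n$, such that every estimator has mean absolute error at least $\rho_n/C$ in one of the two models.*

When $\delta=0$, we have $\det p=-\{p(1,0)-p(0,0)\}\{p(0,1)-p(0,0)\}$. Under parallel exposure trends among the would-be cases, the effect is therefore still estimable at rate $n^{-1/4}$, as long as exposure varies both over time and between arms. The additive Wald ratio has no such property. The exponent is the familiar one under second-order identification (Sargan, 1983; Rotnitzky et al., 2000). Theorem 3 describes the whole transition from $n^{-1/2}$ to $n^{-1/4}$ and on to non-identification.

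## 4 Extension to multiple time points, instrument values and exposure levels

### 4.1 Unrestricted exposure mechanisms

For a $T\times K$ matrix $M$, let $\mathrm{dd}(M)$ be the vector of double differences

$$M(t,z)-M(t,0)-M(0,z)+M(0,0),\qquad t,z\ge1.$$

It has $r=(T-1)(K-1)$ entries. A positive matrix has rank one exactly when $\mathrm{dd}(\log M)=0$, so (2) consists of $r$ equations in $L-1$ unknowns.

We say that the *local rank condition* holds if $\mathrm{dd}(p_1),\dots,\mathrm{dd}(p_{L-1})$ are linearly independent. This is the usual Jacobian condition of $M$-estimation. By (3), the number of roots depends only on the array $p=(p_d)$, which ranges over a product $\mathcal P$ of $TK$ open simplices. "Almost every" refers to Lebesgue measure on $\mathcal P$.

**Theorem 4 (Number of roots).** *Let $\nu=\binom{T+K-2}{T-1}$.*

*(i) If $L-1>r$, there is a continuum of roots for almost every $p$.*

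*(ii) If $L-1<r$, the root is unique for almost every $p$. However, for all such $T$, $K$ and $L$, some $p$ satisfies the local rank condition and has a second root.*

*(iii) If $L-1=r$, there are at most $\nu$ roots for almost every $p$.*

*(iv) Let $L-1=r$. Fix any $j\in\{1,\dots,\nu\}$ and any law of $(Z,D_0,\dots,D_{T-1})$ with full support. There is a law $P$ of $O$, with this margin and a binary outcome, such that the identified set of every law near $P$ has exactly $j$ elements. The local rank condition holds at each of them.*

The maximum is 2 in the design of Section 3. It is 6 for three time points, three instrument values and five exposure levels, and it grows like $4^T/\sqrt T$ when $T=K$. By part (iv), no diagnostic based on the instrument and exposures alone, such as a first-stage $F$ statistic, can guarantee identification in these designs.

The bound $\nu$ is the classical degree of the variety of rank-one matrices. The substance of (iv) is that all $\nu$ complex solutions can be real, positive and causally admissible at once. McKelvey and McLennan (1997) proved a result of this type for totally mixed Nash equilibria. Our construction uses the classical correspondence between rank-one matrices and factorizations of a polynomial.

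### 4.2 Threshold models for the exposure

Theorem 4(ii) shows that adding time points or instrument values never guarantees uniqueness by itself. A guarantee becomes available when the instrument acts by bringing adoption forward.

**Assumption 4 (Threshold adoption).** There are numbers $a_0<\dots<a_{T-1}$, $\xi_0<\dots<\xi_{K-1}$ and $-\infty=\tau_0<\dots<\tau_L=\infty$ such that

$$p_d(t,z)=\int_{\tau_d}^{\tau_{d+1}}f(a_t+\xi_z-x)\,dx.$$

The density $f$ is strictly totally positive: $\det[f(\eta_i-x_j)]>0$ for all strictly increasing finite sequences $(\eta_i)$ and $(x_j)$ of equal length.

Normal densities are strictly totally positive (Karlin, 1968). As an example, let $D_t=d$ when $\tau_d<a_t+\xi_Z-V_t\le\tau_{d+1}$, where $V_t$ is standard normal and independent of $Z$. Let the confounding be log-linear, so that $E(Y_t^0\mid V_t,Z)$ is proportional to $e^{\gamma V_t}$, as in Terza (1998). Then Assumption 4 holds, with $f$ the $N(\gamma,1)$ density.

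The analyst need not know $f$, the shifts or the thresholds. We use Assumption 4 only to describe when (2) has a single solution. Call the design *lagged* if all differences $a_{t+1}-a_t$ and $\xi_{z+1}-\xi_z$ are equal, so that each arm runs one period ahead of the previous one.

**Theorem 5 (Guaranteed identification).** *Suppose that Assumptions 1–4 hold.*

*(i) If $\max(T,K)\ge2L-1$, or if the design is lagged and $T+K\ge2L+1$, then $\beta$ is the only root and the local rank condition holds.*

*(ii) If $T+K\le2L$, then for every $f$ there is a lagged design, with suitable thresholds, that has a second root.*

*(iii) If $T=K=L=2$, then (5) holds for all shifts and thresholds.*

With two time points there are thus three different requirements on the instrument. Local identification needs $K\geq L$. Global identification holds almost everywhere once $K\geq L+1$. It holds for all threshold mechanisms if and only if $K\ge2L-1$.

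For a binary exposure the contrast is sharpest. Under Assumption 4, two time points and two arms always give two roots unless $\delta=0$. A third time point or a third arm always gives one.

## 5 Extension to baseline covariates and repeated cross-sections

Suppose that Assumptions 1–3 hold given baseline covariates $X$, with the time trend an unspecified function of $X$. The proof of Theorem 1 applies conditionally on $X$. A candidate function $b(x)$ is then compatible with the data exactly when it is a root in almost every stratum, subject to (4) for binary outcomes.

In the binary design, a constant effect is identified as soon as the root is unique on a set of strata with positive probability. Covariates do not help in general, since all strata may share the tables of Section 3.2. Effect modification can also multiply the ambiguity. If $X$ takes $k$ affinely independent values in $\mathbb R^{k-1}$ and each stratum has two roots, then the linear model for $\beta(x)$ used by Vo et al. (2022) has $2^k$ roots. The sign rule of Theorem 2(iii) can be applied within each stratum.

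Repeated cross-sections identify the same case tables, provided that each is a random sample given $Z$ and $X$. All statements about roots therefore carry over. Because such data are less informative than longitudinal data, so do the failures of identification.

## 6 Conclusion

Multiplicative structural mean models for instrumented difference-in-differences can leave several isolated causal effects compatible with the data, and a strong instrument does not prevent this. For a binary exposure, we suggest that analysts check (5) and report both admissible roots unless they can defend the sign of $\delta$. A third time point or instrument value is valuable for identification, and not only for testing the model.

Two questions remain open. Theorem 5 is sharp when $\min(T,K)=2$ and for lagged designs, but it does not decide whether $T+K\ge2L+1$ suffices for arbitrary shifts. We have also determined minimax rates only in the binary design without covariates.

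# Supplementary Materials

## A Identification results

### A.1 Proof of (1) and Theorem 1

Let $\mathcal F_t=\sigma(\bar U_t,H_t)$. By Assumptions 1 and 2,

$$\begin{aligned}E\{Y_t1(D_t=d)\mid\mathcal F_t\}&=P(D_t=d\mid\mathcal F_t)\,e^{\beta_d}E(Y_t^0\mid\mathcal F_t)\\&=e^{\beta_d}E\{Y_t^01(D_t=d)\mid\mathcal F_t\}.\end{aligned}$$

Taking expectations given $Z$ proves (1).

**Necessity.** By (1) and Assumption 3, $\beta$ is a root. For a binary outcome,

$$e^{\beta_{d'}-\beta_{D_t}}E(Y_t\mid D_t,\mathcal F_t)=E(Y_t^{d'}\mid\mathcal F_t)\le1.$$

Averaging given $(D_t,H_t)$ yields (4).

**Sufficiency.** Let $b$ be a root and write $\bar y_t(d,h)=E(Y_t\mid D_t=d,H_t=h)$. Draw $O$ from $P$, and set $U_t=D_t$ and $Y_t^{D_t}=Y_t$. For $d\neq D_t$, draw $Y_t^d$ with mean $e^{b_d-b_{D_t}}\bar y_t(D_t,H_t)$. Use a Poisson law for counts, and a Bernoulli law for binary outcomes, which (4) allows.

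Here $\mathcal F_t=\sigma(D_t,H_t)$, so ignorability is immediate. Moreover, $E(Y_t^d\mid\mathcal F_t)=e^{b_d-b_{D_t}}\bar y_t(D_t,H_t)$ for every $d$. Assumptions 1 and 2 thus hold with $\beta=b$. By (1), $\mu=\sum_de^{-b_d}N_d$. This matrix is positive and has rank one, so Assumption 3 holds.

**Positivity.** For the last claim, draw $Z$ from $P$ and generate the remaining variables sequentially. Given the past, with $H_t=h$, draw $D_t$ from $P(\cdot\mid H_t=h)$. Let $U_t=D_t$ with probability $1-\epsilon$, and otherwise let $U_t$ be uniform on $\{0,\dots,L-1\}$. Put

$$\zeta_u=e^{-b_u}\bar y_t(u,h),\qquad \bar\zeta=\frac1L\sum_u\zeta_u,\qquad \zeta^*_u=\frac{\zeta_u-\epsilon\bar\zeta}{1-\epsilon}.$$

There are finitely many histories and (4) is strict. Hence all the numbers $e^{b_d}\zeta_u^*$ lie in $(0,1)$ for small $\epsilon>0$. Draw $Y_t^d$ as a Bernoulli variable with mean $e^{b_d}\zeta^*_{U_t}$, and set $Y_t=Y_t^{D_t}$.

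Assumptions 1 and 2 hold, and every exposure level has positive probability given $\mathcal F_t$. Given $D_t=d$ and the past, the mean of $\zeta^*_{U_t}$ is $(1-\epsilon)\zeta_d^*+\epsilon\bar\zeta=\zeta_d$. The observed law is therefore $P$, and Assumption 3 follows as before. ∎

### A.2 Proof of Theorem 2 and (6)

Write $\psi=e^{-\beta}(1+s)$. By (1), the entries of $N_0+\psi N_1$ are $\mu(t,z)\{1+sp(t,z)\}$. Since $\mu(0,1)\mu(1,0)=w$,

$$Q(\psi)=w\,s\,(\delta+s\det p). \tag{7}$$

The constant and leading coefficients of $Q$ are

$$q_0=\det N_0=w\det(1-p),\qquad q_2=\det N_1=we^{2\beta}\det p, \tag{8}$$

where $1-p$ is taken entrywise.

By (7), $Q\equiv0$ exactly when $\delta=\det p=0$. This says that the pairs $\{p(0,0),p(1,1)\}$ and $\{p(0,1),p(1,0)\}$ have the same sum and product, and hence coincide. Equivalently, $p$ is free of $t$ or free of $z$.

Suppose that $Q\not\equiv0$. If $q_2=0$, then $e^{-\beta}$ is its only zero. If $q_2\ne0$, the other zero is $e^{\beta}q_0/q_2$. It is positive exactly when (5) holds. By (7), it differs from $e^{-\beta}$ exactly when $\delta\ne0$. This proves (i) and (ii).

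Differentiating (7) gives $Q'(e^{-\beta})=we^\beta\delta$. A quadratic has slopes of opposite signs at two distinct zeros, which proves (iii).

For (6), let $x_{tz}=e^{a_t+\xi_z}$, so that $x_{00}x_{11}=x_{01}x_{10}$. Then

$$\det(1-p)=\frac1{(1+x_{00})(1+x_{11})}-\frac1{(1+x_{01})(1+x_{10})},\qquad \det p=x_{00}x_{11}\det(1-p).$$

The two denominators differ by $(e^{a_1}-e^{a_0})(e^{\xi_1}-e^{\xi_0})\neq0$. By (8), $q_2/q_0=e^{2\beta}x_{00}x_{11}$, and (6) follows. ∎

## B Estimation: proof of Theorem 3

Below, $C$ denotes constants that depend only on $c$. Put $\psi_0=e^{-\beta}$ and $\sigma=Q'(\psi_0)\ge0$. Since $c^2\le w\le1$, Theorem 2 and (8) show that $\sigma$ and $|q_2|$ are within constant factors of $\delta$ and $|\det p|$, respectively. (The formula for $Q'(e^{-\beta})$ follows from (7) and also holds when $Q\equiv0$.)

### B.1 Upper bound

Let $\epsilon=\sup_{[c,1/c]}(|\hat Q-Q|+|\hat Q'-Q'|)$. The sample case tables are means of bounded variables within arms that have probability at least $c$. Hence $E\epsilon\le Cn^{-1/2}$.

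The population criterion $|Q|+\max(0,-Q')$ vanishes at $\psi_0$ and is uniformly within $\epsilon$ of its sample version. Writing $x=\hat\psi-\psi_0$ and $\sigma'=Q'(\hat\psi)$, we obtain

$$|Q(\hat\psi)|\le2\epsilon,\qquad \sigma'\ge-2\epsilon.$$

Because $Q$ is quadratic, $Q(\hat\psi)=x(\sigma+\sigma')/2$ and $\sigma'-\sigma=2q_2x$. Therefore

$$|x|\max(\sigma,2|q_2x|)\le|x|(\sigma+|\sigma'|)\le|x|(\sigma+\sigma'+4\epsilon)\le4\epsilon(1+|x|)\le C\epsilon.$$

It follows that $|x|\le C\min\{1,\epsilon/\sigma,(\epsilon/|q_2|)^{1/2}\}$. Jensen's inequality and $|\hat\beta-\beta|\le|x|/c$ prove (i).

### B.2 Lower bound

Take $x=\pm\gamma\rho_n$, with the sign chosen so that $q_2x\ge0$. Here $\gamma\in(0,c/2]$ is a sufficiently small constant depending on $c$. Put $\psi_1=\psi_0+x\in[c,1/c]$. By the definition of $\rho_n$,

$$|Q(\psi_1)|=|x|(\sigma+|q_2x|)\le C\gamma n^{-1/2}.$$

The matrix $M=N_0+\psi_1N_1=\mu+xN_1$ has entries of at least $3c/2$. Let $\eta=-Q(\psi_1)/M(0,0)$.

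Define $\tilde P$ from $P$ by adding $\eta/P(D_1=0\mid Z=1)$ to $P(Y_1=1\mid D_1=0,H_1)$ at every history with $Z=1$. For small $\gamma$, this is a probability law with full support. The change adds $\eta$ to $N_0(1,1)$ and leaves all other entries of the case tables unchanged. Hence

$$\tilde Q(\psi)=Q(\psi)+\eta\{N_0(0,0)+\psi N_1(0,0)\}.$$

It follows that $\tilde Q(\psi_1)=0$ and

$$\tilde Q'(\psi_1)=\sigma+2|q_2x|+\eta N_1(0,0)\ge(\sigma+|q_2x|)(1-|x|/c)\ge\sigma/2.$$

For small $\gamma$, condition (4) holds under $\tilde P$ at $\tilde\beta=-\log\psi_1$, and the entries of $\tilde N_0+\psi_1\tilde N_1$ are at least $c$. By Theorem 1, $\tilde P$ is generated by a causal model with effect $\tilde\beta$. Since $\tilde Q'(\psi_1)\geq0$, this model belongs to $\mathcal M_c$. Its rate is at most $C\rho_n$, because $\tilde q_2=q_2$ and $\tilde Q'(\psi_1)\ge\sigma/2$.

Finally, $|\tilde\beta-\beta|\ge c\gamma\rho_n$ and $\chi^2(\tilde P,P)\le C\eta^2\le C\gamma^2/n$. For small $\gamma$, the laws of the two samples are thus within total variation distance $1/2$. For any estimator, the triangle inequality shows that the sum of its two mean absolute errors is at least $|\tilde\beta-\beta|/2$. This proves (ii). ∎

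## C Counting the roots

### C.1 Proof of Theorem 4(i)–(iii)

For $\theta\in\mathbb R^{L-1}$, with $\theta_0=0$, define

$$G(p,\theta)=\mathrm{dd}\Big(\log\sum_de^{\theta_d}p_d\Big)\in\mathbb R^r.$$

By (3), the roots are the vectors $\beta-\theta$ with $G(p,\theta)=0$.

**The zero at the origin.** At $\theta=0$, the columns of $\partial G/\partial\theta$ are $\mathrm{dd}(p_1),\dots,\mathrm{dd}(p_{L-1})$. The entries of $p_1,\dots,p_{L-1}$ are free coordinates on $\mathcal P$, and the linear map $\mathrm{dd}$ is onto. This Jacobian therefore has rank $\min(L-1,r)$ for almost every $p$. The implicit function theorem now gives (i).

**The other zeros.** Fix $\theta\ne0$. In each cell $(t,z)$, the sum $\sum_de^{\theta_d}p_d(t,z)$ is a nonconstant affine function on the simplex of that cell. Hence $p\mapsto G(p,\theta)$ is a submersion, and $\{(p,\theta):\theta\ne0,\ G=0\}$ is a smooth manifold.

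Apply Sard's theorem to its projection onto $\mathcal P$. For almost every $p$, the Jacobian $\partial G/\partial\theta$ has rank $r$ at every zero $\theta\ne0$. This is impossible when $L-1<r$, which proves the first claim of (ii).

For the second claim, take $p_1(t,z)=u_tv_z-1$, where all $u_t$ and $v_z$ are slightly larger than one, $u_0\ne u_1$ and $v_0\neq v_1$. Then $\mathrm{dd}(p_1)\ne0$. Choose small positive $p_2,\dots,p_{L-1}$ so that the local rank condition holds. The vector $\kappa=(1,2,1,\dots,1)$ satisfies (3), since $\sum_d\kappa_dp_d=1+p_1$.

**The upper bound.** Let $L-1=r$. For almost every $p$, the Jacobian is invertible at every zero of $G(p,\cdot)$, including the origin.

The matrices $p_0,\dots,p_{L-1}$ are then linearly independent. Indeed, if $\sum_d\alpha_dp_d=0$, applying $\mathrm{dd}$ gives $\sum_{d\ge1}(\alpha_d-\alpha_0)\mathrm{dd}(p_d)=0$. Thus all $\alpha_d$ are equal, and hence zero.

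Their complex span $\mathcal V$ has codimension $TK-L=T+K-2$. The condition $uv^\top\in\mathcal V$ is therefore a system of $T+K-2$ bilinear equations on $\mathbb{CP}^{T-1}\times\mathbb{CP}^{K-1}$. The multihomogeneous Bézout theorem (Sommese and Wampler, 2005, Chapter 8) bounds the number of isolated solutions of such a system by the coefficient of $x^{T-1}y^{K-1}$ in $(x+y)^{T+K-2}$. This coefficient is $\nu$.

Distinct roots give distinct solutions. Each is isolated among the complex solutions, because $G(p,\cdot)$ extends holomorphically near the root and has an invertible Jacobian there. This proves (iii). ∎

### C.2 Proof of Theorem 4(iv)

Let $J=T+K-2$. Identify $u\in\mathbb R^T$ and $v\in\mathbb R^K$ with the polynomials $\sum_tu_tx^t$ and $\sum_zv_zx^z$. The linear map

$$\Pi M=\sum_{t,z}M(t,z)x^{t+z}$$

sends $T\times K$ matrices onto the polynomials of degree at most $J$, and $\Pi(uv^\top)=u(x)v(x)$. Its kernel has dimension $TK-J-1=r$.

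**Step 1: a subspace with $\nu$ rank-one directions.** Choose distinct positive numbers $s_1,\dots,s_J$ and put

$$A(x)=\prod_{i=1}^J(1+s_ix),\qquad \mathcal V=\Pi^{-1}(\mathbb RA),\qquad \mathcal W=\Pi^{-1}(A).$$

Then $\mathcal V$ is a linear space of dimension $L$, and $\mathcal W$ is an affine hyperplane in it that does not contain the origin.

A rank-one matrix $uv^\top$ belongs to $\mathcal V$ exactly when $u(x)v(x)$ is a nonzero multiple of $A$. This forces $\deg u=T-1$ and $\deg v=K-1$. Up to scale, the rank-one elements of $\mathcal V$ are therefore the $\nu$ distinct matrices $M_S=u_Sv_S^\top\in\mathcal W$, where

$$u_S=\prod_{i\in S}(1+s_ix),\qquad v_S=\prod_{i\notin S}(1+s_ix),\qquad |S|=T-1.$$

**Step 2: transversality.** The tangent space at $M_S$ to the manifold of rank-one matrices consists of the matrices $\dot uv_S^\top+u_S\dot v^\top$. The map $\Pi$ sends these to $\dot uv_S+u_S\dot v$.

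Since $u_S$ and $v_S$ are coprime and have full degrees, this polynomial vanishes only when $(\dot u,\dot v)$ is a multiple of $(u_S,-v_S)$. The image thus has dimension $T+K-1=J+1$, so it contains all polynomials of degree at most $J$. Since $\mathcal V\supset\ker\Pi$, the tangent space and $\mathcal V$ together span all matrices. Each intersection is therefore transversal.

**Step 3: positivity.** As all $s_i\to1$, every $M_S$ converges to the same positive matrix $M_*$, with entries $\binom{T-1}{t}\binom{K-1}{z}$. Fix an $r$-simplex $\Sigma\subset\ker\Pi$ that has $0$ in its interior and is so small that all matrices in $M_*+\Sigma$ are positive. Fix one subset $S_0$. When the $s_i$ are close enough to one, the simplex $M_{S_0}+\Sigma\subset\mathcal W$ consists of positive matrices and contains every $M_S$ in its interior.

Perturb its vertices slightly within $\mathcal W$, so that the barycentric coordinate $\ell$ of the first vertex takes distinct values at the $M_S$. For $0\le\lambda<1$, the part of the simplex on which $\ell\ge\lambda$ is again an $r$-simplex. Choose $\lambda$ so that it contains exactly $j$ of the $M_S$ in its interior and none on its boundary.

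Call its vertices $N_0,\dots,N_{L-1}$. They are positive and form a basis of $\mathcal V$. A combination $\sum_d\psi_dN_d$ with all $\psi_d>0$ is a positive multiple of an interior point of the simplex, and conversely. Hence (2) has exactly $j$ roots for these tables.

**Step 4: stability.** The map $[\psi]\mapsto[\sum_d\psi_dN_d]$ from the compact space $\mathbb{RP}^{L-1}$ meets the compact projective manifold of rank-one matrices in $\nu$ points. The dimensions are complementary, and the intersections are transversal by Step 2.

By the implicit function theorem, a small change in the tables leaves exactly one intersection near each of these points, and it remains transversal. By compactness, no other intersection appears. None of the $\nu$ points is on the boundary of the positive orthant, so exactly $j$ roots persist, and they vary continuously. Near a positive matrix, the rank-one manifold is the regular zero set of $\mathrm{dd}\circ\log$. Transversality at a root is therefore the local rank condition at that root.

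**Step 5: an observed law.** Let $\pi_d(t,z)=P(D_t=d\mid Z=z)>0$ be computed from the prescribed exposure law. Given the instrument and all exposures, draw the $Y_t$ as independent Bernoulli variables with means

$$\epsilon N_{D_t}(t,Z)/\pi_{D_t}(t,Z).$$

For small $\epsilon>0$, this defines a law $P$ with full support and case tables $\epsilon N_d$, and (4) is strict at all $j$ roots. By Step 4, every law near $P$ also has exactly $j$ roots, at all of which (4) is strict. Theorem 1 completes the proof. ∎

### C.3 Proof of Theorem 5

For $\kappa\in\mathbb R^L$, define the step function $\kappa(x)=\kappa_d$ on $(\tau_d,\tau_{d+1}]$, and let

$$g(\eta)=\int\kappa(x)f(\eta-x)\,dx.$$

Then $\sum_d\kappa_dp_d(t,z)=g(a_t+\xi_z)$. The following lemma is an instance of the variation diminishing argument of Karlin (1968).

**Lemma 1.** *Let $a>0$ and $\lambda,\alpha\in\mathbb R$. If $g(\eta+a)=\lambda g(\eta)+\alpha$ at $2L-1$ distinct points $\eta$, then $\kappa$ is constant.*

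*Proof.* The function $\phi(x)=\kappa(x+a)-\lambda\kappa(x)-\alpha$ is constant on each of $k\le2L-1$ consecutive intervals $I_1,\dots,I_k$ that partition the line. Take $k$ of the given points, $\eta_1<\dots<\eta_k$. At each of them, $\int\phi(x)f(\eta_i-x)\,dx=0$. By multilinearity of the determinant,

$$\det\Big[\int_{I_j}f(\eta_i-x)\,dx\Big]=\int_{I_1\times\dots\times I_k}\det[f(\eta_i-x_j)]\,dx_1\cdots dx_k>0.$$

Hence $\phi\equiv0$. Letting $x\to-\infty$ gives $\kappa_0=\lambda\kappa_0+\alpha$. Thus $\kappa(x)=\kappa_0$ implies $\kappa(x+a)=\kappa_0$. Since $\kappa=\kappa_0$ on a left half-line, it is constant. ∎

**Part (i).** Let $\kappa>0$ satisfy (3). If $K\ge2L-1$, the first two rows of $[g(a_t+\xi_z)]$ are proportional. Lemma 1 applies with $a=a_1-a_0$ and $\alpha=0$, at the points $a_0+\xi_z$. The case $T\ge2L-1$ is symmetric.

In a lagged design with common step $a$, put $g_i=g(a_0+\xi_0+ia)$ for $0\le i\le T+K-2$. The adjacent $2\times2$ minors vanish, so $g_ig_{i+2}=g_{i+1}^2$. Therefore $g_{i+1}=\lambda g_i$ for a common $\lambda$ at $T+K-2\ge2L-1$ indices, and Lemma 1 applies again.

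In every case $\kappa$ is constant. Since $\kappa_0=1$, the root equals $\beta$.

For the local rank condition, suppose that $\kappa_0=0$ and $\mathrm{dd}(\sum_d\kappa_dp_d)=0$. The same arguments apply with constant differences in place of constant ratios, that is, with $\lambda=1$. They give $\kappa=0$.

**Part (ii).** Let $F$ be the distribution function of $f$. It is continuous and strictly increasing, since $f>0$. For large $R$, set

$$a_t=tR,\qquad \xi_z=zR,\qquad \tau_d=(2d-1)R-x_d\quad(1\le d\le L-1).$$

Then

$$g(\eta)=\kappa_0+\sum_{d=1}^{L-1}(\kappa_d-\kappa_{d-1})F(\eta-\tau_d).$$

Define $\Phi_R(\kappa,x)=(g(iR))_{i=0}^{2L-2}$. As $R\to\infty$, this map converges uniformly on compact sets to a map $\Phi$. The $2d$-th entry of $\Phi$ is $\kappa_d$, and its $(2d-1)$-th entry is $\kappa_{d-1}+(\kappa_d-\kappa_{d-1})F(x_d)$. Hence $\Phi$ is a homeomorphism from $\{0<\kappa_0<\dots<\kappa_{L-1}\}\times\mathbb R^{L-1}$ onto the open set of positive, strictly increasing sequences of length $2L-1$.

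Take a closed ball $B$ in this open set, centred at $y_*=(2^i)_{i=0}^{2L-2}$. For large $R$, the continuous map

$$y\mapsto y_*+y-\Phi_R\{\Phi^{-1}(y)\}$$

sends $B$ into itself, and the thresholds are increasing throughout $\Phi^{-1}(B)$. Brouwer's theorem gives a fixed point. We thus obtain thresholds and a positive, strictly increasing $\kappa$ with $g(iR)=2^i$ for $0\le i\le2L-2$.

Since $t+z\le T+K-2\le2L-2$, we have $g(a_t+\xi_z)=2^t2^z$. The nonconstant vector $\kappa/\kappa_0$ therefore satisfies (3), and gives a second root.

**Part (iii).** Total positivity of order two makes $\Lambda(y)=f(\xi_1-y)/f(\xi_0-y)$ strictly increasing. Also,

$$p(t,z)=\int_{\tau_1-a_t}^\infty f(\xi_z-y)\,dy.$$

Thus $p(t,1)/p(t,0)$ is the average of $\Lambda$ over $(\tau_1-a_t,\infty)$ with weights $f(\xi_0-y)$. Likewise, $\{1-p(t,1)\}/\{1-p(t,0)\}$ is its weighted average over $(-\infty,\tau_1-a_t)$. Both averages decrease strictly as $a_t$ increases. Therefore $\det p<0$ and $\det(1-p)<0$, and (8) gives (5). ∎
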